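# Shallow decoders read superposed features in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of $d$ neurons can store $m\gg d$ features when at most $k$ are active, but the dimension required depends on how the features are read. To succeed on every $k$-sparse input, linear probes need $d$ nearly quadratic in $k$, whereas compressed sensing needs only $d=O(k\log(m/k))$. Guarantees for unrolled decoders approach the smaller bound only as their depth grows. We show that the depth can stay fixed. For every $\gamma>0$, we construct a linear encoder with $d=O(k^{1+\gamma}\log(m/k))$ from which a polynomial-size ReLU network with **one hidden layer** recovers all $k$-sparse feature vectors in $[0,1]^m$. For features of arbitrary sign and scale, **two hidden layers** suffice with $d=O((k\log^2m)^{1+\gamma})$. In both settings the depth is optimal, and the exponent of $k$ cannot go below one. For nonnegative features we also reach the compressed sensing dimension itself, with polynomial size and depth $O(\log\log k)$.

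## 1 Introduction

Compressed sensing shows that every $k$-sparse vector in $\mathbb R^m$ can be recovered from $O(k\log(m/k))$ linear measurements (Candès and Tao, 2005). This is the usual explanation for superposition, in which a network represents more features than it has neurons (Elhage et al., 2022).

A network, however, has to read its features with the layers available to it. Garg, Kleinberg and Peng (2026) proved that linear probes need nearly $k^2$ dimensions, however the feature directions are chosen. Adding a bias and an activation to each probe does not help. Their result leaves open the next case: how many dimensions are needed when the reader is a polynomial-size network with one or two hidden layers?

Existing constructions give up either depth or size. Unrolled algorithms have polynomial size but spend at least one layer per iteration (Gregor and LeCun, 2010; Chen et al., 2018; Colbrook et al., 2022). Bamberger, Heckel and Krahmer (2023) showed that scale-invariant sparse recovery is impossible with one hidden layer and possible with two. Their construction rests on universal approximation and gives no polynomial bound on the width. To our knowledge, no fixed depth was known to reach every exponent above one at polynomial size.

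We answer the question by separating the search for active features from the estimation of their values. A few extra coordinates identify a small superset of the support, which we call a mask. With the mask held fixed, iterative refinement becomes a polynomial in simple tests on the input. This polynomial has a small Fourier norm, so one hidden layer can evaluate all the iterations together.

Our results determine the optimal exponent of $k$ for shallow decoders in two settings:

- For features in $[0,1]$, one hidden layer lowers the exponent from $2$ to $1+\gamma$, for every $\gamma>0$ (Theorem 1).
- For features of arbitrary sign and scale, two hidden layers of polynomial size reach the same exponent, and no shallower network does (Theorem 2).

For features in $[0,1]$ at dimension $O(k\log(m/k))$, we also reduce the sufficient depth from $O(\log k)$ to $O(\log\log k)$ (Theorem 3).

## 2 Theory: decoding at bounded depth

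Throughout, $2\le k\le m$ and $L=\ln(em/k)$. We write $\Sigma_k$ for the vectors in $\mathbb R^m$ with at most $k$ nonzero entries, and $\Sigma_k^+=\Sigma_k\cap[0,1]^m$. The letter $C$ denotes an absolute constant that may change between occurrences. Subscripts indicate dependence on parameters.

### 2.1 Linear encoding and network decoding

**Definition 1 (Encoding).** An encoder is a matrix $A\in\mathbb R^{d\times m}$. It represents the feature vector $x$ by $y=Ax+z$, where $z$ is noise.

**Definition 2 (Decoder size).** A decoder with $h$ hidden layers alternates $h+1$ affine maps with $h$ coordinatewise applications of $\sigma(a)=\max(a,0)$. It has *size* at most $N$ if it has at most $N$ hidden neurons and all its weights and biases lie in $[-N,N]$.

The weight bound prevents a shallow decoder from unpacking many features from the digits of one coordinate. All guarantees below are uniform: one encoder and one decoder must work for every admissible input.

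Every decoder with coordinatewise error below $1/2$ on $\Sigma_k^+$ needs $d\ge k$. Otherwise the kernel of $A$ contains a $k$-sparse vector of sup norm one, and its positive and negative parts have the same encoding.

### 2.2 Linear decoding

For a single input chosen independently of a random encoder, $O(k\log m)$ dimensions suffice for linear decoding (Thomas et al., 2021). Uniform decoding costs more. For fixed coordinatewise error $\varepsilon$, Garg et al. (2026) show that $O_\varepsilon(k^2\log m)$ dimensions suffice and that

$$d=\Omega_\varepsilon\!\left(\frac{k^2}{\log k}\log\frac mk\right)$$

is necessary when $m>5k^3/\varepsilon^2$. Their lower-bound proof uses only binary inputs, so it applies to $\Sigma_k^+$.

### 2.3 Iterative decoding

A matrix $G$ is $(K,\delta)$-RIP if every principal submatrix of $H=I-G^\top G$ of order at most $K$ has operator norm at most $\delta$. For such a matrix, with $K$ a constant multiple of $k$, each step of iterative hard thresholding multiplies the error by $O(\delta)$ (Blumensath and Davies, 2009).

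The initial error can be $\sqrt k$, and random encoders give $\delta\approx\sqrt{kL/d}$. Unrolling to depth $h$ therefore certifies $d=k^{1+O(1/h)}L$. This analysis requires depth of order $\log k$ to reach $d=O(kL)$. Each iteration selects a new support, which is why it uses a new nonlinear layer.

### 2.4 Decoding with one hidden layer

We select the support only once. Assign each feature $j$ a set $\Gamma(j)$ of $D$ *cells* from a finite set $Q$, and store in each cell the sum of its features. When features are nonnegative, an empty cell proves that all its features are inactive.

This test is familiar from count-min sketches and group testing (Cormode and Muthukrishnan, 2005; Indyk et al., 2010). Khajehnejad et al. (2011) follow it with a linear solve on the surviving features. We will show that the test and the solve together fit in one hidden layer.

**Definition 3 (Witness).** A vector $u\in\mathbb R^Q$ is a $(K,\tau)$-witness for $x$ if:

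- **(W1)** $u_b\ge |x_j|-\tau$ for every $j$ and every $b\in\Gamma(j)$.
- **(W2)** The set $T=\operatorname{supp}(x)\cup\{j:|u_b|>\tau\text{ for all }b\in\Gamma(j)\}$ has at most $K$ elements.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Define the mask and the decoder by

$$\chi_j(u)=\prod_{b\in\Gamma(j)}\psi(u_b/\tau),\qquad X=\operatorname{diag}(\chi(u)),\qquad F_t(u,v)=\sum_{l=0}^{t-1}(XH)^lXG^\top v. \tag{1}$$

The mask sets the estimates outside $T$ to zero, and the series suppresses interference within $T$.

**Lemma 1 (Interference contraction).** Let $G$ be $(K,\delta)$-RIP with $\delta\le1/2$, and let $u$ be a $(K,\tau)$-witness for $x\in\Sigma_k$. Then, for every $z$,

$$\|F_t(u,Gx+z)-x\|_2\le\delta^t\|x\|_2+6\tau\sqrt k+3\|z\|_2 .$$

**Lemma 2 (Flattening).** Let $G$ be $(2,1/2)$-RIP, let $D\le8\lceil\log_2(3em)\rceil$, and let $n_0$ be the number of coordinates of $(u,v)$. For $\tau,\eta\in(0,1]$ and $R\ge1$, there is a network $N$ with one hidden layer and size $(m^tn_0R/(\tau\eta))^C$ such that

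$$\|N(u,v)-F_t(u,v)\|_2\le\eta\qquad\text{on }[-R,R]^{n_0}.$$

The key point is that sharpening a test raises its frequencies without increasing the total mass of its Fourier transform. A product of $O(t\log m)$ tests therefore has mass $m^{O(t)}$.

**Theorem 1 (One hidden layer).** For every integer $t\ge1$ and every $\varepsilon\in(0,1/2)$, there is an encoder $A$ with columns of norm at most $2$ and

$$d\le Ck\left(\frac{k}{\varepsilon^2}\right)^{1/t}L,$$

and a network $f$ with one hidden layer and size $(m^t/\varepsilon)^C$, such that

$$\|f(Ax+z)-x\|_2\le\varepsilon\qquad\text{for all }x\in\Sigma_k^+\text{ and }\|z\|_\infty\le\frac{\varepsilon}{24\sqrt d}.$$

The error is measured in $\ell_2$, so it also bounds every coordinate. The noise may depend on $x$. Taking $t=\lceil1/\gamma\rceil$ or $t=\lceil\log_2k\rceil$ gives the following.

**Corollary 1 (Nearly linear dimension).** Fix $\varepsilon\in(0,1/2)$. For every fixed $\gamma>0$, one hidden layer of polynomial size decodes $\Sigma_k^+$ from $O_\varepsilon(k^{1+\gamma}L)$ dimensions. One hidden layer of size $m^{O_\varepsilon(\log k)}$ decodes it from $O_\varepsilon(kL)$ dimensions. For binary features, thresholding the output at $1/2$ recovers every support exactly.

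Appendices A and B contain the proofs.

## 3 Extensions: signs and optimal dimension

### 3.1 Signed features

With signed features, the contents of a cell can cancel, so a zero no longer proves inactivity. We use an additional hidden layer to compute a witness despite these cancellations. Its building block is a substitute for the minimum of several absolute values.

**Lemma 3 (A one-layer minimum).** For $w\in\mathbb R^p$, let

$$\Psi_p(w)=-20(8p^2)^p\sum_{\xi\in\{-1,0,1\}^p}\left(-\tfrac12\right)^{\|\xi\|_0}|\langle \xi,w\rangle|,$$

where $\|\xi\|_0$ counts the nonzero entries. Then $\Psi_p(w)\ge\min_i|w_i|$, and $\Psi_p(w)=0$ exactly when some $w_i=0$.

A feature can be hidden only by other active features, and most of those are visible. Following such dependencies is the basis of expander decoding (Sipser and Spielman, 1996; Indyk, 2008). We propagate only upper bounds on magnitudes. This lets us expand all the rounds into a sum of minima and apply Lemma 3.

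**Lemma 4 (Sparse majorant).** Fix an integer $r\ge1$. For all $2\le s\le n$, there is a binary matrix $P$ with $n$ columns and at most $C_r\,s\,n^{2/r}\log n$ rows, and a bias-free network $\omega$ with one hidden layer and size $n^{C_r}$, such that every $s$-sparse $w\in\mathbb R^n$ satisfies

$$\omega_j(Pw)\ge|w_j|\quad\text{for all }j\in[n],\qquad \|\omega(Pw)\|_0\le4^rs .$$

**Theorem 2 (Two hidden layers).** Fix $\gamma\in(0,1]$ and $\beta\ge1$. There is an encoder $A$ with entries of magnitude $O(\log^2m)$ and

$$d\le C_\gamma\,(k\log^2m)^{1+\gamma},$$

and a bias-free network $f$ with two hidden layers and size $m^{C_{\gamma,\beta}}$, such that

$$\|f(Ax)-x\|_2\le k^{-\beta}\|x\|_2\qquad\text{for all }x\in\Sigma_k .$$

On $\Sigma_k\cap[-1,1]^m$, the domain of Garg et al., the error is at most $k^{1/2-\beta}$. On all of $\Sigma_k$ the depth is optimal: one hidden layer with relative error $\varepsilon$ requires $d\ge(1-\varepsilon^2)m$, at any width (Bamberger et al., 2023). Appendix C proves Theorem 2 and recalls this lower bound.

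### 3.2 Reaching the compressed sensing bound

At $d=O(kL)$, the series (1) needs about $\log k$ terms. Since the mask is fixed, its matrix products can be evaluated in a balanced tree, as in parallel linear solvers (Pan and Reif, 1985).

**Theorem 3 (Optimal dimension).** For every $\varepsilon\in(0,1/2)$, the recovery guarantee of Theorem 1 holds with $d\le CkL$ and a network of size $(m/\varepsilon)^C$ whose number of hidden layers is

$$2+\left\lceil\frac{\ln(t+1)}{\ln p}\right\rceil,\qquad\text{where}\quad t=\left\lceil\log_2\frac{4\sqrt k}{\varepsilon}\right\rceil,\quad p=\max\left\{2,\left\lfloor\frac{\ln m}{\ln d}\right\rfloor\right\}.$$

For fixed $\varepsilon$, this is at most $\log_2\log_2 k+O(1)$. Three hidden layers suffice once $m\ge d^{\,t+1}$, which covers $k=\operatorname{polylog}(m)$ for large $m$. The proof is in Appendix D.

## 4 Discussion

The table compares the guarantees at fixed accuracy. For unbounded real features, accuracy means relative error.

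| Features | Hidden layers | Size | Dimension | Source |
|---|---|---|---|---|
| $[0,1]$ or $[-1,1]$ | $0$ | any | $k^2$, up to logarithms | Garg et al. |
| $[-1,1]$ | $h$ | polynomial | $k^{1+O(1/h)}L$ | unrolling |
| real | $2$ | no polynomial bound | $O(kL)$ | Bamberger et al. |
| $[0,1]$ | $1$ | polynomial | $O(k^{1+\gamma}L)$ | Theorem 1 |
| real | $2$ | polynomial | $O((k\log^2m)^{1+\gamma})$ | Theorem 2 |
| $[0,1]$ | $O(\log\log k)$ | polynomial | $O(kL)$ | Theorem 3 |

Unrolling suggests that the exponent of $k$ should fall gradually with depth. When the encoder can be chosen and polynomial width is allowed, its infimum is already one at two hidden layers, and at one hidden layer for nonnegative features.

### 4.1 Limitations

Our encoders have a designed sparse block, so the results do not cover arbitrary RIP matrices or learned dictionaries. The networks are large, and we do not show that training finds them.

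The degree of the polynomial size bound grows as $\gamma\to0$. We do not know whether constant depth, polynomial size and $d=O(kL)$ can be achieved together when $m$ is polynomial in $k$. We also leave open the optimal exponent for bounded signed features with exactly one hidden layer.

Theorem 2 tolerates inverse-polynomial relative noise, because its network has a polynomial Lipschitz constant. This is weaker than the stability that Bamberger et al. obtain with unrestricted width.

## 5 Conclusion

The quadratic cost of reading every sparse input disappears with very little depth. One hidden layer of polynomial size brings nonnegative features to dimension $O(k^{1+\gamma}L)$, and two hidden layers do the same for signed features, up to logarithmic factors. Both constructions compute a small superset of the support once and then evaluate all refinement steps in parallel.

## Appendix A: The two encoder blocks

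### A.1 The dense block

For $K\le m$ and $\delta\in(0,1/2]$, there is a $(K,\delta)$-RIP matrix with $m$ columns and at most $C\delta^{-2}K\ln(em/K)$ rows (Foucart and Rauhut, 2013, Theorem 9.2). For $K>m$ we use the identity. We write $d_1$ for the number of rows of $G$.

### A.2 The sparse block

The following facts about expanders are standard. Part (b) is due to Berinde et al. (2008).

**Lemma 5 (Expansion).** Let $n,K\ge1$ and $\lambda\ge2$ be integers, and let $D$ be a positive multiple of $8$ with $\lambda^{D/8}\ge3en/K$. One can assign to each $j\in[n]$ a set $\Gamma(j)$ of $D$ cells, out of $256\lambda KD$ cells, so that:

**(a)** If $U$ is a set of at most $DK/3$ cells, then at most $3|U|/D$ indices have at least $D/2$ of their cells in $U$.

**(b)** The binary incidence matrix $E$ satisfies $\|Ew\|_1\ge\|w\|_1$ for every $K$-sparse $w$.

*Proof.* Use $D$ tables of $B=256\lambda K$ cells each, and place every index in one independent uniform cell of each table. Fix $J\subseteq[n]$ with $|J|=a\le K$, and reveal its $Da$ placements in order. Each repeats an earlier cell with conditional probability at most $a/B$. The probability of more than $Da/8$ repeats is therefore at most

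$$2^{Da}(a/B)^{Da/8}=\big(a/(\lambda K)\big)^{Da/8}.$$

There are at most $(en/a)^a$ such sets, and

$$\frac{en}{a}\left(\frac{a}{\lambda K}\right)^{D/8}\le\frac{en}{K}\lambda^{-D/8}\le\frac13 .$$

Since $\sum_{a\ge1}3^{-a}<1$, some assignment satisfies

$$|\Gamma(J)|\ge\tfrac78D|J|\qquad\text{whenever }|J|\le K. \tag{2}$$

For (a), let $J$ consist of at most $K$ of the indices in question. Then $|\Gamma(J)|\le|U|+D|J|/2$, so (2) gives $|J|\le8|U|/(3D)<K$. There are thus fewer than $K$ such indices, and we may take $J$ to be all of them.

For (b), order the support of $w$ by decreasing magnitude. Let $c_j$ count the cells of $j$ used by earlier indices. By (2), the first $a$ values of $c_j$ sum to at most $Da/8$. Summation by parts gives $\sum_jc_j|w_j|\le D\|w\|_1/8$. In each cell, the absolute value of the sum is at least the first magnitude minus the later ones. Hence

$$\|Ew\|_1\ge D\|w\|_1-2\sum_jc_j|w_j|\ge\tfrac34D\|w\|_1\ge\|w\|_1.\qquad\blacksquare$$

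We say that a cell $b$ *contains* $j$ if $b\in\Gamma(j)$. The vector $w|_b$ agrees with $w$ on the indices contained in $b$ and is zero elsewhere.

## Appendix B: One hidden layer

### B.1 Error recursion (Lemma 1)

Let $T$ be the set in (W2). The mask vanishes outside $T$ and takes values in $[0,1]$. If $|x_j|\ge3\tau$, then (W1) gives $\chi_j=1$. Hence $\|(I-X)x\|_2\le3\tau\sqrt k$.

Put $v=Gx+z$, $x^0=0$ and $x^{l+1}=X(Hx^l+G^\top v)$, so that $x^t=F_t(u,v)$. Since $G^\top v=x-Hx+G^\top z$,

$$x^{l+1}-x=\underbrace{XH(x^l-x)}_{\text{interference}}+\underbrace{XG^\top z}_{\text{noise}}-\underbrace{(I-X)x}_{\text{missed mass}} .$$

The vector $x^l-x$ is supported on $T$, so the first term has norm at most $\delta\|x^l-x\|_2$. The columns of $G$ indexed by $T$ form a matrix of norm at most $\sqrt{1+\delta}$, so the second term has norm at most $\frac32\|z\|_2$. Iterating and using $\sum_l\delta^l\le2$ proves the lemma. $\blacksquare$

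### B.2 Fourier approximation

Suppose $F(y)=\int e^{i\langle w,y\rangle}\,d\nu(w)$ for a complex measure $\nu$ on $\mathbb R^n$. Define

$$\|F\|_*=\int(1+\|w\|_1)\,d|\nu|(w).$$

Multiplying functions convolves their measures, and $1+\|w+w'\|_1\le(1+\|w\|_1)(1+\|w'\|_1)$. Therefore

$$\|F+F'\|_*\le\|F\|_*+\|F'\|_*,\qquad\|FF'\|_*\le\|F\|_*\|F'\|_* . \tag{3}$$

Fix a smooth, compactly supported function $\zeta$ with $\zeta(a)=a$ on $[-1,1]$. The function $1-\psi$ is also smooth and compactly supported. Hence there is an absolute constant $\kappa\ge1$ such that

$$\|\psi\|_*\le\kappa,\qquad\|\zeta(\cdot/R)\|_*\le\kappa\quad\text{for all }R\ge1. \tag{4}$$

The next lemma is a uniform version of the sampling argument of Barron (1993).

**Lemma 6 (Sampling).** Let $F:\mathbb R^n\to\mathbb R$ satisfy $\|F\|_*\le M$. For $M,R\ge1$ and $\eta\in(0,1]$, a network with one hidden layer and size $(2nMR/\eta)^C$ approximates $F$ within $\eta$ on $[-R,R]^n$.

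*Proof.* Discard the frequencies with $\|w\|_1>W:=4M/\eta$ and take real parts. This changes $F$ by at most $\eta/4$. The result has the form

$$F_0(y)=M_0\,\mathbb E\cos(\langle w,y\rangle+\theta),\qquad 0\le M_0\le M,\quad\|w\|_1\le W,\quad|\theta|\le\pi .$$

Let $F_1$ replace the expectation by an average of $J$ independent samples. Both $F_0$ and $F_1$ are $MW$-Lipschitz for the sup norm.

The cube has an $\eta/(8MW)$-net in this norm with at most $(17RMW/\eta)^n$ points. At each point, Hoeffding's inequality gives

$$\Pr\big(|F_1-F_0|>\eta/4\big)\le2\exp\big(-J\eta^2/(32M^2)\big).$$

For $J=\lceil CnM^2\eta^{-2}\ln(2RM/\eta)\rceil$, some sample therefore has error at most $\eta/4$ on the net. Its error on the cube is at most $\eta/2$.

Each cosine is evaluated on $[-WR-\pi,WR+\pi]$. Its piecewise linear interpolant with step $\eta/(4M)$ has error at most $\eta/(4M)$. This interpolant uses $O(WRM/\eta)$ ReLUs, with output coefficients of magnitude at most $2$. Substituting the interpolants adds error at most $\eta/4$ and gives the stated size. $\blacksquare$

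### B.3 Flattening (Lemma 2)

Coordinate $i$ of (1) is

$$\sum_{l<t}\ \sum_{j_0=i,\,j_1,\dots,j_l}\ \sum_{a=1}^{d_1}\Big(H_{j_0j_1}\cdots H_{j_{l-1}j_l}G_{aj_l}\Big)\,\chi_{j_0}\cdots\chi_{j_l}\,v_a .$$

There are at most $tm^td_1$ terms. Each coefficient in parentheses has magnitude at most $2$, because $G$ is $(2,1/2)$-RIP.

Use the variables $(u',v')=(u,v)/\tau$, which range over a cube of radius $R'=R/\tau$. On that cube, $v_a=R\,\zeta(v_a'/R')$. Each product of masks consists of at most $Dt$ factors $\psi(u_b')$. By (3) and (4), the coordinate agrees on the cube with a function whose norm $\|\cdot\|_*$ is at most

$$2tm^td_1\,\kappa^{Dt+1}R\le(m^tn_0R)^C .$$

Here we used $D=O(\log m)$. Apply Lemma 6 with accuracy $\eta/\sqrt m$ to each coordinate, and place the $m$ networks side by side. Absorb the factor $1/\tau$ into the input weights. $\blacksquare$

### B.4 Parameters (Theorem 1)

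Apply Lemma 5 with $n=m$, $K=3k$, $\lambda=2$ and $D=8\lceil\log_2(em/k)\rceil$. Its incidence matrix $E$ has $1536kD$ rows. Set

$$\delta=\min\left\{\frac12,\Big(\frac{\varepsilon}{4\sqrt k}\Big)^{1/t}\right\},\qquad\tau=\frac{\varepsilon}{24\sqrt k},\qquad A=\begin{pmatrix}E/\sqrt D\\ G\end{pmatrix},$$

where $G$ is $(3k,\delta)$-RIP. Each column of $A$ has squared norm at most $5/2$. Since $\delta^{-2}\le16(k/\varepsilon^2)^{1/t}$, the bound on $d$ follows from A.1.

Split $z=(z^{(1)},z^{(2)})$ according to the two blocks. A rescaling of the decoder's input gives

$$u=Ex+\sqrt D\,z^{(1)},\qquad v=Gx+z^{(2)} .$$

Because $d\ge kD$, every entry of $\sqrt D z^{(1)}$ has magnitude at most $\tau$. Nonnegativity of $x$ then gives (W1).

Every cell with $|u_b|>\tau$ belongs to $U=\Gamma(\operatorname{supp}x)$, and $|U|\le Dk$. Thus every member of $T$ has all its cells in $U$. Lemma 5(a) gives $|T|\le3k$, which is (W2).

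By Lemma 1,

$$\|F_t(u,v)-x\|_2\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon8 . \tag{5}$$

All entries of $(u,v)$ have magnitude at most $3k$, and $d\le(m/\varepsilon)^C$. Lemma 2 with $R=3k$ and $\eta=\varepsilon/4$ completes the proof. $\blacksquare$

## Appendix C: Signed features

### C.1 The one-layer minimum (Lemma 3)

Put $c_\xi=(-1/2)^{\|\xi\|_0}$, and note that $\sum_\xi c_\xi=0$. Expanding each cosine into exponentials gives

$$\prod_{i=1}^p(1-\cos\theta w_i)=\sum_\xi c_\xi\cos(\theta\langle\xi,w\rangle)=-\sum_\xi c_\xi\big(1-\cos(\theta\langle\xi,w\rangle)\big).$$

Since $|a|=\frac2\pi\int_0^\infty(1-\cos\theta a)\,\theta^{-2}d\theta$, we obtain

$$\Psi_p(w)=20(8p^2)^p\cdot\frac2\pi\int_0^\infty\prod_{i=1}^p(1-\cos\theta w_i)\,\frac{d\theta}{\theta^2}.$$

The integrand is nonnegative, and it vanishes identically if some $w_i=0$.

Otherwise, let $\mu=\min_i|w_i|>0$ and draw $\theta$ uniformly from $[0,2\pi/\mu]$. Each $\theta|w_i|$ is uniform on an interval that starts at zero and has length at least $2\pi$. It lies within $\pi/(4p)$ of $2\pi\mathbb Z$ with probability at most $1/(2p)$. So on at least half of $[0,2\pi/\mu]$, every factor is at least $1-\cos(\pi/(4p))\ge1/(8p^2)$. Therefore

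$$\Psi_p(w)\ge20\cdot\frac2\pi\cdot\frac\pi\mu\cdot\frac{\mu^2}{4\pi^2}=\frac{10}{\pi^2}\,\mu\ge\mu.\qquad\blacksquare$$

### C.2 The sparse majorant (Lemma 4)

**Measurements.** Let $\Gamma$ be given by Lemma 5 with

$$\lambda=\lceil n^{1/r}\rceil,\qquad K=3\cdot4^rs,\qquad D=8r.$$

Apply Lemma 5 a second time, with $3\lambda$ in place of $K$, with $2$ in place of $\lambda$, and with degree $D'=8\lceil\log_2(3en)\rceil$. This gives a binary matrix $E'$ with $q'=O(\lambda\log n)$ rows and $D'$ ones per column. It does not decrease the $\ell_1$ norm of $3\lambda$-sparse vectors.

For each cell $b$ of $\Gamma$, measure the vector $y_b=E'(w|_b)$. These measurements define a binary matrix $P$ with $O_r(s\lambda^2\log n)$ rows, as required.

**Recursion.** Define nonnegative functions of $y=Pw$ by $\alpha_j^0=0$ and

$$\mu_b^l=\|y_b\|_1+D'\sum_{j:\,b\in\Gamma(j)}\alpha_j^l,\qquad\alpha_j^{l+1}=\sum_{\substack{I\subseteq\Gamma(j)\\|I|=D/2}}\ \min_{b\in I}\mu_b^l .$$

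**Domination.** Let $S_l=\{j:\alpha_j^l<|w_j|\}$, a subset of $\operatorname{supp}(w)$. Call a cell *crowded* if it contains more than $3\lambda$ members of $S_l$. We claim that an uncrowded cell $b$ has $\mu_b^l\ge|w_j|$ for every $j$ it contains.

If $j\notin S_l$, then $|w_j|\le\alpha_j^l\le\mu_b^l$. If $j\in S_l$, write $w|_b=w'+w''$, where $w'$ is supported on $S_l$ and $w''$ on its complement. The vector $w'$ is $3\lambda$-sparse, so

$$|w_j|\le\|E'w'\|_1\le\|y_b\|_1+D'\|w''\|_1\le\mu_b^l .$$

It follows that every member of $S_{l+1}$ has more than $D/2$ crowded cells. If $S_l$ is empty, then so is $S_{l+1}$. Otherwise there are fewer than $D|S_l|/(3\lambda)\le DK/3$ crowded cells, and Lemma 5(a) gives $|S_{l+1}|<|S_l|/\lambda$. Since $|S_0|\le n\le\lambda^r$, the set $S_r$ is empty. That is, $\alpha_j^r\ge|w_j|$ for all $j$.

**Sparsity.** Let $T_l=\operatorname{supp}(\alpha^l)$. We show by induction that $s+|T_l|\le4^ls$ for $l\le r$. This holds for $l=0$.

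The vector $\mu^l$ is supported on $\Gamma(\operatorname{supp}(w)\cup T_l)$, which has at most $D4^ls\le DK/3$ cells. Every member of $T_{l+1}$ has at least $D/2$ cells in this set. Lemma 5(a) gives $|T_{l+1}|\le3\cdot4^ls$, which completes the induction.

**One-layer form.** Say that a function $g$ *covers* a nonnegative function $g'$ if $g\ge g'$ and they have the same zeros. Covering is transitive and is preserved by sums and minima. For nonnegative numbers $a_{bi}$,

$$\min_{b\in I}\sum_ia_{bi}\ \le\ \sum_{(i_b)_{b\in I}}\ \min_{b\in I}a_{bi_b}. \tag{6}$$

This follows by repeated use of $\min(a+a',a'')\le\min(a,a'')+\min(a',a'')$. Both sides of (6) vanish exactly when, for some $b$, all the $a_{bi}$ are zero. So the right side covers the left.

Apply (6) at each step of the recursion, treating the integer factor $D'$ as a repetition of terms. By induction, $\alpha_j^l$ is covered by a sum of at most $N_l$ terms, each a minimum of the absolute values of at most $(D/2)^l$ coordinates of $y$. The counts satisfy

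$$N_0=0,\qquad N_{l+1}\le2^D\,(q'+D'nN_l)^{D/2}.$$

Hence $N_r\le n^{C_r}$, and each minimum has at most $(4r)^r$ arguments.

Replace every minimum by the corresponding function $\Psi_p$, and call the result $\omega_j$. By Lemma 3, $\omega_j$ covers $\alpha_j^r$, so domination and sparsity are preserved. Since $|a|=\sigma(a)+\sigma(-a)$, the map $\omega$ is a bias-free network with one hidden layer and size $n^{C_r}$. $\blacksquare$

### C.3 Assembling two layers (Theorem 2)

**Encoder.** Set

$$r=\lceil5/\gamma\rceil,\qquad D=8\lceil\log_2(3em)\rceil,\qquad s=kD^2,\qquad K=3\cdot4^rkD.$$

Apply Lemma 5 twice on $[m]$, both times with $\lambda=2$ and degree $D$. With sparsity parameter $K$, it gives an assignment $\Gamma$ with cell set $Q$. With sparsity parameter $k$, it gives an incidence matrix $E_0$. Define the linear map

$$Mx=\big(E_0(x|_b)\big)_{b\in Q}\in\mathbb R^n,\qquad n=(512KD)(512kD).$$

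Then $s\le n\le C_rs^2$. The matrix $M$ is binary with $D^2$ ones per column, so $Mx$ is $s$-sparse for every $x\in\Sigma_k$.

Take $P$ and $\omega$ from Lemma 4. Let $G$ be $(K,\delta)$-RIP with $\delta=\frac12s^{-\gamma/2}$, and put

$$A=\begin{pmatrix}PM\\G\end{pmatrix}.$$

The first block has $O_r(s^{1+4/r}\log s)$ rows. The second has $d_1=O_r(s^{1+\gamma})$ rows. Hence $d=O_\gamma(s^{1+\gamma})$, and all entries of $A$ have magnitude at most $D^2$.

**First hidden layer.** From $Ax$, one bias-free hidden layer followed by a linear map computes

$$u_b=\sum_i\omega_{(b,i)}(PMx),\qquad v=Gx,\qquad\rho=\|Gx\|_1 .$$

If $b\in\Gamma(j)$, Lemma 4 and Lemma 5(b) give

$$u_b\ge\|E_0(x|_b)\|_1\ge|x_j|.$$

Moreover, $u$ has at most $4^rs=DK/3$ nonzero entries. By Lemma 5(a), at most $K$ features have $u_b\ne0$ on all their cells, and these include the support of $x$.

Assume $x\ne0$. It follows that $u/\rho$ is a $(K,\tau)$-witness for $x/\rho$, for every $\tau>0$. The RIP also gives

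$$\tfrac12\|x\|_2\le\rho\le2\sqrt{d_1}\,\|x\|_2 .$$

By positive homogeneity, $(u,v)/\rho$ is the first layer's output on the feature vector $x/\rho$, whose norm is at most $2$. Its entries are therefore bounded by some $R=m^{C_\gamma}$.

**Second hidden layer.** Take the network $N$ of Lemma 2 with this $R$ and

$$t=\lceil2\beta/\gamma\rceil,\qquad\tau=\frac{k^{-\beta}}{48\sqrt{kd_1}},\qquad\eta=\frac{k^{-\beta}}{8\sqrt{d_1}} .$$

It has size $m^{C_{\gamma,\beta}}$. Since $t\ge2$, we have $\delta^t\le k^{-\beta}/4$. Lemmas 1 and 2 give

$$\big\|\rho\,N(u/\rho,v/\rho)-x\big\|_2\le\delta^t\|x\|_2+\rho\,(6\tau\sqrt k+\eta)\le\tfrac34k^{-\beta}\|x\|_2 .$$

No division is needed to compute $\rho N(u/\rho,v/\rho)$. For a neuron with linear part $\ell$ and bias $c$,

$$\rho\,\sigma\big(\ell(u,v)/\rho+c\big)=\sigma\big(\ell(u,v)+c\rho\big),$$

and an output bias $c$ becomes $c\,\sigma(\rho)$. This is one bias-free hidden layer in the variables $(u,v,\rho)$. Composing it with the first layer gives $f$. Finally, $f(0)=0$, which covers $x=0$. $\blacksquare$

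### C.4 Necessity of the second layer

We recall the lower bound of Bamberger et al. (2023). Suppose $f$ has one hidden layer and $\|f(Ax)-x\|_2\le\varepsilon\|x\|_2$ for all $1$-sparse $x$. The limit $f_0(y)=\lim_{a\to\infty}f(ay)/a$ is the same network without its biases, and it satisfies the same bound.

Since $\sigma(a)-\sigma(-a)=a$, the odd part $(f_0(y)-f_0(-y))/2$ is a linear map $By$. Testing on $\pm e_j$ gives $\|BA-I\|_F^2\le\varepsilon^2m$. The rank of $BA$ is at most $d$, so the left side is at least $m-d$. Thus $d\ge(1-\varepsilon^2)m$.

## Appendix D: Optimal dimension (Theorem 3)

Use the encoder of B.4 with the value of $t$ in Theorem 3. Then $\delta=1/2$ and $d\le CkL\le Cm$. By (5), it suffices to compute $F_t(u,v)$ within $\varepsilon/4$ on admissible inputs.

**Expansion into small matrices.** Let $M_a=GX^aG^\top$, and let $g_i$ be column $i$ of $G$. Substituting $H=I-G^\top G$ in (1) gives

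$$F_t(u,v)_i=\sum_{s\ge0}\ \sum_{\substack{a_0,\dots,a_s\ge1\\a_0+\dots+a_s\le t}}(-1)^s\,\big(\chi_i^{a_0}g_i^\top\big)M_{a_1}\cdots M_{a_s}v .$$

There are fewer than $2^t$ terms. Each is a product of at most $t+1$ matrices with at most $d$ rows and columns.

On admissible inputs the mask has at most $3k$ nonzero entries, so $\|M_a\|\le2$. Also $\|g_i\|_2\le2$ and $\|v\|_2\le2\sqrt k$. Divide each factor by its bound. Every factor then has operator norm at most one, and each term carries a scalar of magnitude at most $2^{t+1}\sqrt k$.

**Computing the factors.** Let $\eta_0=(\varepsilon/m)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. In the variables $u/\tau$ we have $\|\chi_j\|_*\le\kappa^D$, so by Lemma 6 the first hidden layer can approximate all the $\chi_j$. The second hidden layer approximates the powers $\chi_j^a$, for $a\le t$, by piecewise linear interpolation on $[0,1]$, extended constantly outside. Both layers copy $v$ exactly.

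The entries of all factors are linear in these outputs. Two layers of size $(m/\varepsilon)^C$ therefore compute every normalized factor within $\eta_0$ in operator norm.

**Multiplying the factors.** Each further layer multiplies groups of at most $p$ consecutive factors. An entry of such a product is a sum of at most $d^p$ monomials of degree at most $p$. On inputs in $[-2,2]$, replace each variable $a$ by $2\zeta(a/2)$. By (3) and (4), the entry then has norm $\|\cdot\|_*$ at most $(2\kappa d)^p$.

This is at most $m^C$, because $d^p\le\max(d^2,m)$. By Lemma 6, one hidden layer of size $(m/\varepsilon)^C$ computes all the products with additional error at most $\eta_0$ in operator norm. After $h=\lceil\ln(t+1)/\ln p\rceil$ such layers, every term is fully multiplied out.

**Error propagation.** Suppose the inputs to a layer have error at most $\eta$, where $\eta_0\le\eta\le1/(2p)$. Their entries then lie in $[-2,2]$, and the output error is at most

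$$(1+\eta)^p-1+\eta_0\le3p\eta .$$

Since $p^h\le p(t+1)$ and $3\le p^2$, the errors never exceed $(3p)^h\eta_0\le(p(t+1))^3\eta_0$. This is below $1/(2p)$ for large $C_0$, which justifies the induction. The final $\ell_2$ error is at most

$$\sqrt m\cdot2^t\cdot2^{t+1}\sqrt k\cdot(p(t+1))^3\,\eta_0 .$$

Since $2^t\le8\sqrt k/\varepsilon$ and $p\le\max(2,\log_2m)$, this is at most $\varepsilon/4$ for large $C_0$. The network has $2+h$ hidden layers and size $(m/\varepsilon)^C$. $\blacksquare$
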